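# Topological Entropy and the Sample Complexity of Control from Rich Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback loop around an unstable system can be broken by perception errors that are too rare to appear in training. We determine how much data is needed to prevent this for the linear quadratic regulator with rich observations, where the state is decoded by an unknown member of a given function class. For every controllable system with spectral radius $\rho>1$ and topological entropy $h$, the minimax number of trajectories for horizon $T$ is $\exp(2\sqrt{hT\log\rho})$, up to factors polynomial in $T$ and in the log-cardinality of the class. If the decoders are known to overestimate the size of the state by at most a factor $L$, then $T\log\rho$ is replaced by $\min\{T\log\rho,\log L\}$. The lower bound holds even with known dynamics and labeled samples from arbitrary states, and the upper bound needs neither.

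## 1 Introduction

Controllers increasingly read the state of a system through a learned model, such as a network applied to camera images. Statistical learning guarantees that such a model is usually right. For a stable system, an occasional mistake is soon forgotten. For an unstable system, a run of mistakes is amplified exponentially, and very improbable events can dominate the expected cost.

In reinforcement learning with finitely many latent states, two assumptions suffice for polynomial sample complexity: observations determine the state, and the true decoder lies in a known class (Jiang et al., 2017). Mhammedi et al. (2020) carried this model to continuous control under the name RichLQR. Their guarantee also requires open-loop stability and a growth condition on the decoders, and they leave unstable systems as a problem for future work.

In this work, we find the sample complexity of RichLQR for every fixed unstable system, with or without a growth condition, up to a polynomial in the horizon. Decodability and realizability alone do not give polynomial sample complexity. The cost of instability is exponential in the *square root* of the horizon, and the constant in the exponent is explicit in the eigenvalues of the dynamics.

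The lower bound uses a sensor that hides a diverging trajectory behind ordinary-looking observations. The matching controller is certainty equivalent until it has evidence of several perception errors. It then randomizes the state on a large scale, which makes further errors nearly independent.

### 1.1 Problem Setting

We consider the system and objective
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t),\qquad J_T(\pi)=\mathbb E\Big[\frac1T\sum_{t=1}^T x_t^\top Qx_t+u_t^\top Ru_t\Big].$$
The state is $x_t\in\mathbb R^d$. The variables $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_t\sim\mathcal N(0,\Sigma)$ are independent. We assume that $Q,R,\Sigma_0,\Sigma\succ0$ and that $(A,B)$ is controllable. A policy $\pi$ chooses $u_t$ from $y_0,\dots,y_t$ and its own randomness.

The sensor $q$ is unknown. The learner has a finite class $\mathcal F$, with $|\mathcal F|\ge3$, containing a decoder $f_\star$ such that $f_\star(y)=x$ whenever $y$ is emitted from $x$. The growth condition of Mhammedi et al. (2020) is
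$$\|f(y)\|\le L\max\{1,\|f_\star(y)\|\}\quad\text{for all } f\in\mathcal F\text{ and all }y,\tag{1}$$
with $L$ known. This is substantial prior knowledge. The function $\mu(y)=\max_{f\in\mathcal F}\|f(y)\|$ satisfies
$$\|x\|\le\mu(y)\le L\max\{1,\|x\|\},\tag{2}$$
so it measures the size of the state before any data is collected. We allow every $L\in[1,\infty]$, where $L=\infty$ means that no growth condition is assumed.

During training, the learner runs trajectories of length at most $T$ with inputs of its choice, and sees the observations and the instantaneous costs. It knows $R$ and the dimensions, but not $A,B,Q,\Sigma_0,\Sigma$. It must return a policy that competes with $\pi_\infty(y)=Kf_\star(y)$, where $K$ is the optimal infinite-horizon gain.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$. We assume $\rho=\max_i|\lambda_i|>1$ and define
$$h=\sum_{i=1}^d\log\max\{1,|\lambda_i|\},\qquad H=\min\{T\log\rho,\ \log L\},\qquad \Lambda=2\sqrt{hH}.$$
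The quantity $h$ is the topological entropy of $A$.

**Result 1 (Informal).** *For decoder classes with $\log|\mathcal F|\le T^2$, the minimax number of trajectories needed to achieve $J_T(\hat\pi)\le J_T(\pi_\infty)+1$ is*
$$\exp\big(2\sqrt{hH}\pm O(\log T)\big).$$
*Without a growth condition, this is $\exp\big(2\sqrt{hT\log\rho}\pm O(\log T)\big)$. For larger classes, the upper bound grows linearly in $\log|\mathcal F|$.*

The formal statements are Theorems 1 and 3. Throughout, $C$ and $c$ are positive constants that depend only on $(A,B,Q,R,\Sigma_0,\Sigma)$ and may change between occurrences. All statements are for $T$ larger than such a constant. In particular, the degree of our polynomial factors depends on the system and grows with $d$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

### 1.2 Related Work

The closest work is that of Mhammedi et al. (2020). For stable $A$ and finite $L$, their oracle-efficient algorithm finds an $\varepsilon$-optimal policy from a number of trajectories proportional to $T^4\log|\mathcal F|/\varepsilon^6$ and polynomial in the dimensions. We use their idea of predicting Gaussian inputs from observations to obtain accuracy near the origin.

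Dean and Recht (2021) study known dynamics with a bi-Lipschitz sensor and noisy labels, and prove uniform error bounds for kernel regression. They also give an example in which an error at one point destabilizes a linear controller. We use their method of sampling densely by steering to uniformly drawn references. A general decoder class does not admit uniform error bounds, and our lower bound applies to all controllers.

Other guarantees for high-dimensional observations assume a linear sensor or encoder (Zhang et al., 2024; Tian et al., 2026; Lutkus et al., 2026). With an observed state, learning to control can be exponentially hard in the dimension (Chen and Hazan, 2021; Tsiamis et al., 2022; Zeng et al., 2023). Our lower bound already holds for a known scalar system. Simchowitz et al. (2025) prove exponential error amplification in the horizon for offline imitation, where the learner cannot choose its data.

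The entropy $h$ is the critical rate for stabilization over a communication channel (Tatikonda and Mitter, 2004; Nair and Evans, 2004). Sahai and Mitter (2006) show that moment stability requires the probability of long decoding errors to offset the open-loop growth. In that literature the channel is given. Here its error rate depends on the state and on the training data. Our expanding acceptance radius adapts the zooming technique of Brockett and Liberzon (2000), and controllers with normal and emergency modes appear in Kostina et al. (2022).

## 2 Limits of Learned Perception

In this section, we prove the lower bound. We begin with a heuristic calculation that explains the exponent.

**Example 1.** Let $x_{t+1}=ax_t+u_t+w_t$ with $a>1$, and fix a secret $\zeta\in[1,2]$. Suppose that near the point $a^t\zeta$, the sensor sometimes produces an observation that looks like the state $x-a^t\zeta$. If this happens at every step, the controller sees a normal trajectory while the true state diverges.

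The point $a^t\zeta$ is one of about $a^t$ possible locations. The sensor can therefore lie there with probability about $a^t/n$ without being caught by $n$ samples. The whole run has probability about
$$\prod_{t\ge0}\min\{1,a^t/n\}\approx\exp\Big(-\frac{\log^2n}{2\log a}\Big)$$
and costs $a^{2T}$. The two balance at $\log n=2\sqrt T\log a$.

In higher dimensions, the number of locations grows like $e^{ht}$ and the cost grows like $\rho^{2t}$. The next lemma collects the estimates we need. Proofs omitted from the body are in Appendix A.

**Lemma 1.** *Let $0\le t\le T$ and let $\mathbb U$ be the Euclidean unit ball.*

1. *$\|A^t\|\le T^C\rho^t$ and $\operatorname{vol}(\mathbb U+A\mathbb U+\dots+A^t\mathbb U)\le T^Ce^{ht}$.*
2. *If $\zeta$ is uniform on a cube of side one, then $\mathbb P(\|A^t\zeta-x\|\le r)\le(2r)^de^{-ht}$ for all $x$ and all $r\ge\sqrt d$.*

### 2.1 A Sensor with Hidden Errors

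Set $N=e^\Lambda/T$, and suppose that $N\ge T^{C_0}$ for a large constant $C_0\ge2d+6$. Let $v\in\mathbb C^d$ be a unit left eigenvector of $A$ whose eigenvalue has modulus $\rho$. Fix a cube $\mathcal Z\subset\mathbb R^d$ of side one on which $|v^*\zeta|\ge1$.

Let $\tau\le T$ be the largest integer such that $1+2\|A^t\zeta\|\le L$ for all $t<\tau$ and $\zeta\in\mathcal Z$. Lemma 1 and the maximality of $\tau$ give
$$\rho^\tau\ge T^{-C}e^H\ge2T^2.\tag{3}$$
The second inequality holds because $N\ge1$ forces $H\ge\log^2T/(4h)$.

An observation is a pair $(z,s)$ consisting of a vector $z\in\mathbb R^d$ and a tag $s\in\{1,\dots,\lceil N\rceil\}$. The *null sensor* $q_0$ emits $(x,s)$ with a uniform tag. Its decoder is $f_0(z,s)=z$.

The hard sensors are indexed by a random secret $\theta=(\zeta,s_0,\dots,s_{\tau-1})$. The tags $s_t$ are independent and uniform. The vector $\zeta$ is an independent uniform point of $\mathcal Z$, rounded to a grid in $\mathcal Z$. We take a grid with $e^{O(T)}$ points, fine enough that rounding moves $A^t\zeta$ by at most one for every $t\le T$. From state $x$, the sensor $q_\theta$ behaves as follows.

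- For each $t<\tau$ with $\|x-A^t\zeta\|\le T^2$, it emits $(x-A^t\zeta,\,s_t)$ with probability $\eta_t=\min\{1,e^{ht}/N\}$.
- With the remaining probability, it emits $(x,s)$ with $s$ uniform among the tags other than $s_0,\dots,s_{\tau-1}$.

Its decoder is $f_\theta(z,s_t)=z+A^t\zeta$, with $f_\theta(z,s)=z$ for all other tags. If two secret tags coincide, we set $q_\theta=q_0$ and $f_\theta=f_0$ instead. Let $\mathcal F=\{f_\theta\}$.

**Lemma 2.** *Every $q_\theta$ is a well-defined sensor with decoder $f_\theta$, and (1) holds with $f_\star=f_\theta$. Moreover $\log|\mathcal F|\le T^2$, and for every $x$,*
$$\mathbb E_\theta\,\mathrm{TV}\big(q_\theta(\cdot\mid x),\,q_0(\cdot\mid x)\big)\le T^{2d+2}/N.$$

### 2.2 Lower Bound

We give the learner more than Section 1.1 allows. It knows all system matrices, and it can adaptively *query* any state $x$ to receive a sample from $q(\cdot\mid x)$. It can simulate a trajectory and its costs with $T+1$ queries.

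**Theorem 1.** *There is a constant $C$ such that the following holds whenever $1\le n\le T^{-C}e^\Lambda$. For every learner that makes $n$ queries, there is a sensor $q_\theta$ under which its output satisfies $J_T(\hat\pi)\ge T$ with probability at least $1-C/T$.*

Since $J_T(\pi_\infty)\le C$, this rules out even a constant-factor approximation.

## 3 Learning Perception without Labels

We now turn to the upper bound. In this section and the next, $(A,B,Q)$ are known. Section 5 removes this assumption.

### 3.1 Parameters and Sampling Regions

Let $P$ solve $P=I+(A+BK)^\top P(A+BK)$. For vectors write $|x|=(x^\top Px)^{1/2}$, and use the same symbol for the induced matrix norm. Then $\|x\|\le|x|\le C\|x\|$ and $|A+BK|\le\lambda$ for a constant $\lambda<1$. Let $\mathbb B(r)=\{x:|x|\le r\}$.

The algorithm has one tuning parameter $N$, with $T\le N\le\exp(T^{2/3})$, which sets the sample size. Write $\nu=\log N$ and define
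$$b=1+\max\{|A|+2|BK|,\ 3|A^d|\},\qquad k=\lceil\log T\rceil,\qquad\bar r=T^2b^{2k},\qquad S=N^{\sqrt{\log T}}.$$
Note that $T^4\le\bar r\le T^C$, while $S$ exceeds every fixed power of $T$.

Let $G=\max_{0\le t\le T}\|A^t\|$, and let $J$ be the least positive integer with $(LS^2)^J\ge G$. Set $S_1=S^2$ and $S_{j+1}=LS^2S_j$ for $j<J$. Then $J\le T$ and $S_J\le S^2G\le e^{CT}$. When $L=\infty$, there is a single scale $S_1$.

We sample from the family $\mathcal D$ of regions
$$D_g=\sum_{i=0}^gA^i\,\mathbb B(2b\bar r)\quad(0\le g\le T),\qquad\qquad\mathbb B(2S_j)\quad(1\le j\le J).$$
The region $D_g$ contains the states reachable in $g$ steps under inputs of moderate size. By Lemma 1,
$$\operatorname{vol}(D_g)\le T^Ce^{hg}.\tag{4}$$

### 3.2 Regression on References

Let $\mathcal C=[A^{d-1}B\ \cdots\ B]$, which has a right inverse $\mathcal C^\dagger$. Given a reference $p\in\mathbb R^d$, playing the $d$ inputs $\mathcal C^\dagger p$ from the initial state leads to $x=p+\xi$. Here $\xi$ is a centered Gaussian vector independent of $p$. The reference thus serves as a noisy label for the observation $y$ emitted from $x$. We collect two sets of $n=\lceil T^2N\log|\mathcal F|\rceil$ pairs $(y,p)$.

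**Coarse decoder.** For each sample, choose $D\in\mathcal D$ uniformly and draw $p$ uniformly from $2D$. Let $\hat f\in\mathcal F$ minimize the number of samples with $\|f(y)-p\|>T$.

**Fine decoder.** Draw $p\sim\mathcal N(0,T^6I)$. Let $\Pi$ be the projection onto the Euclidean ball of radius $T^4$. Let $\hat g$ be the least squares fit to $\Pi p$ among the functions $\Pi(Mf(y))$, where $f\in\mathcal F$ and $M$ ranges over an $e^{-T}$-grid of matrices with entries in $[-1,1]$.

The perception map is $\varphi(y)=\hat g(y)$ if $\|\hat g(y)-\hat f(y)\|\le3T$, and $\varphi(y)=\hat f(y)$ otherwise. We call a reading $\varphi(y)$ *false* if $\|\varphi(y)-x\|>5T$, and *true* otherwise.

**Lemma 3.** *With probability at least $1-2/T$ over the training data,*
$$\int_D\mathbb P(\varphi(y)\text{ is false}\mid x)\,dx\le\frac{\operatorname{vol}(D)}N\quad\text{for every }D\in\mathcal D,\tag{5}$$
$$\int_{\|x\|\le T^2}\mathbb P\big(\|\varphi(y)-x\|>T^{-3}\mid x\big)\,dx\le\frac{T^C}N.\tag{6}$$

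These bounds are averages. At particular states, every reading may be false.

## 4 Closed-Loop Guarantees

The controller faces two dangers. Acting on a false reading can throw the state far away, and false readings can conceal a state that is drifting away. We handle the first with a gate and the second with randomization.

### 4.1 Gated Feedback

Consider a sequence $e_i$ with readings $z_i$ and radii $r_i$. If $|z_i|\le r_i$, the reading is *accepted*, and
$$e_{i+1}=\bar Ae_i+\bar Kz_i+\omega_i,\qquad r_{i+1}=r_i.$$
Otherwise it is *rejected*, and
$$e_{i+1}=\bar Ae_i+\omega_i,\qquad r_{i+1}=b^2r_i.$$

**Proposition 1.** *Suppose that $|\bar A+\bar K|\le\lambda$, $|\bar A|+2|\bar K|+1\le b$, and $|e_0|\le r_0/2$. Let $\beta\le(1-\lambda)r_0/(4b)$. Suppose that $|\omega_i|\le\beta$ for all $i$, and that $|z_i-e_i|\le\beta$ for every true reading. If $F_i$ of the readings before step $i$ are false, then at most $F_i$ readings before step $i$ are rejected, and*
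$$\max\{|e_i|,r_i\}\le r_0b^{2F_i}.$$

**Proof.** Let $\alpha=(1+\lambda)/2$, and let $g_i$ be the least nonnegative integer with $|e_i|\le\alpha b^{g_i}r_i$. Thus $g_0=0$. At every step,
$$|e_{i+1}|\le|\bar A|\alpha b^{g_i}r_i+|\bar K|r_i+\beta\le\alpha b^{g_i+1}r_i.$$
Hence acceptance gives $g_{i+1}\le g_i+1$, and rejection gives $g_{i+1}\le\max\{g_i-1,0\}$.

If a true reading is accepted, then $|e_{i+1}|\le\lambda(r_i+\beta)+|\bar K|\beta+\beta\le\alpha r_i$, so $g_{i+1}=0$. If a true reading is rejected, then $|e_i|>r_i-\beta\ge\alpha r_i$, so $g_i\ge1$ and $g_{i+1}\le g_i-1$.

By induction, $g_i$ plus the number of rejected true readings is at most the number of accepted false readings. Adding the rejected false readings to both sides shows that the total number $\kappa_i$ of rejections satisfies $g_i+\kappa_i\le F_i$. Since $r_i=r_0b^{2\kappa_i}$ and $|e_i|\le b^{g_i}r_i$, both claims follow. $\square$

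The controller cannot tell which readings are false. However, each rejection proves that one more false reading has occurred. A sequence of $k$ rejections is so unlikely that the controller can afford to inject noise of size $S^2$ for the rest of the horizon.

### 4.2 The Controller

> **Algorithm 1: Gated control with a randomized fallback**
>
> **Nominal mode.** Start here with $r=T^2$. At each time, read $z=\varphi(y_t)$. If $|z|\le r$, play $Kz$. Otherwise play $0$ and set $r\leftarrow b^2r$. After the $k$th rejection, enter safe mode $1$ at the next time.
>
> **Safe mode $j$.** On entry, set $p=0$ and $r=S_j/S$. Repeat the following block of $d$ steps.
> 1. Read $z=\varphi(y_t)-p$. If $|z|>\min\{r,S_j\}$, set $z\leftarrow0$ and $r\leftarrow b^2r$.
> 2. Draw $p'$ uniformly from $\mathbb B(S_j)$.
> 3. Play the inputs $\mathcal C^\dagger\big(p'-A^d(p+z)\big)$ and set $p\leftarrow p'$.
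>
> **Alarms.** Before using a reading in safe mode $j<J$, test whether $\mu(y_t)>TLS_j$. If so, enter safe mode $j+1$ and use the reading there, without a second test. If $J>1$, the nominal mode has the same alarm as safe mode $1$.

When $L=\infty$, there is one safe mode and there are no alarms.

The nominal mode is an instance of Proposition 1 with $e=x$, $\bar A=A$ and $\bar K=BK$. In a safe mode, the tracking error $e=x-p$ evolves from block to block as
$$e'=A^d(e-z)+\omega,\tag{7}$$
where $\omega$ is the accumulated process noise and $z=0$ after a rejection. As long as $r\le S_j$, this is an instance with $\bar A=A^d$ and $\bar K=-A^d$. The new error $e'$ does not depend on $p'$. The next state $p'+e'$ is therefore uniform on a large ball, where the average guarantee (5) applies.

### 4.3 Suboptimality

Fix a perception map satisfying (5) and (6). Let $\mathcal W$ be the event that $\|x_0\|\le T$ and $\|w_t\|\le T$ for all $t\le T$. On $\mathcal W$, we may take $\beta=CT$ in Proposition 1. Define
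$$m=\lfloor\nu/h\rfloor,\qquad\ell=\Big\lfloor\frac{\log S}{2\log b}\Big\rfloor,\qquad Z=\min\{L,G\}\,S^5,\qquad X=\max_{t\le T}\big(\|x_t\|+\|u_t\|\big).$$

A *long excursion* is a run of $m$ consecutive steps played in nominal mode with $|x_t|>2\bar r$. A safe mode *fails* once it has used $\ell$ false readings, not counting its first reading. Let $\Phi_1\subseteq\mathcal W$ be the event that a long excursion occurs or safe mode $1$ fails. For $2\le j\le J$, let $\Phi_j\subseteq\mathcal W$ be the event that safe mode $j$ fails. Set $\Phi_{J+1}=\emptyset$.

**Lemma 4.** *The events $\Phi_j$ are decreasing in $j$. We have $X\le CS^2$ on $\mathcal W\setminus\Phi_1$, and $X\le Z^{2j-1}$ on $\Phi_j\setminus\Phi_{j+1}$.*

**Lemma 5.** *Suppose $N\ge T^3$. Then $\mathbb P(\Phi_1)\le\delta_0+\delta_1$, and $\mathbb P(\Phi_j)\le\delta_1^{\,j-1}$ for $j\ge2$, where*
$$\delta_0=\exp\Big(-\frac{\nu^2}{2h}+C\nu\log T\Big),\qquad\delta_1=\exp\big(-c\nu^2\sqrt{\log T}\big).$$

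The leading term in $\delta_0$ matches the probability of the hidden run in Section 2. This is why the upper and lower bounds have the same constant.

**Theorem 2.** *There is a constant $C_1$ such that the following holds whenever $T^{C_1}e^\Lambda\le N\le\exp(T^{2/3})$. From $2\lceil T^2N\log|\mathcal F|\rceil$ trajectories, with probability at least $1-2/T$, the learned map and Algorithm 1 give a policy with*
$$J_T(\hat\pi)\le J_T(\pi_\infty)+\frac1{2T}.$$

## 5 Unknown Dynamics

Unknown dynamics change the sample complexity by at most a polynomial factor. Under a very large input, the observed cost is essentially a quadratic form in that input. This form determines $(A,B,Q)$ up to a change of basis, and the unknown basis can be absorbed into the decoder class. We arrive at the upper bound in the setting of Section 1.1.

**Theorem 3.** *There is a learner, given only $\mathcal F,L,R,T,N$ and the dimensions, with the following guarantee for a constant $C_1$. Whenever $T^{C_1}e^\Lambda\le N\le\exp(T^{2/3})$, it uses at most $CT^4N\log|\mathcal F|$ trajectories and, with probability at least $1-3/T$, returns a policy with*
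$$J_T(\hat\pi)\le J_T(\pi_\infty)+\frac1T.$$

Since $\Lambda\le C\sqrt T$, the choice $N=T^{C_1}e^\Lambda$ is always allowed. Together with Theorem 1, it gives Result 1.

## 6 Conclusion and Future Work

For a fixed unstable system, controlling from rich observations takes $\exp(2\sqrt{hH})$ trajectories, up to polynomial factors. The entropy $h$ measures how quickly hiding places multiply as the state drifts. The quantity $H$ measures how far the state can drift unnoticed. A growth condition limits this distance, and without one, no learner has sample complexity polynomial in the horizon.

Our upper bound is information-theoretic. It minimizes empirical losses over $\mathcal F$, trains with very large inputs, and identifies the dynamics from exact costs. Its polynomial factors have a degree that depends on the system, so the joint dependence on dimension and horizon remains open. It would also be useful to know what happens when observations determine only part of the state, or when the training inputs are constrained.

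## Appendix A. Technical Results

We give the remaining proofs in the order of the statements.

**Proof of Lemma 1.** Decompose $\mathbb R^d$ into real invariant subspaces $V_a$, one for each eigenvalue modulus $a$. By the Jordan form, the restriction of $A^i$ to $V_a$ has norm at most $C(i+1)^d\max\{1,a\}^i$. This bounds $\|A^t\|$. It also shows that the $V_a$ component of $\sum_{i\le t}A^i\mathbb U$ has radius at most $T^C\max\{1,a\}^t$. Multiplying over the components bounds the volume.

For the second part, let $\sigma_i$ be the singular values of $A^t$. The set of points of the cube with $\|A^t\zeta-x\|\le r$ has width at most $\min\{\sqrt d,2r/\sigma_i\}$ along the $i$th right singular vector. Its volume is thus at most $(2r)^d/\prod_i\max\{1,\sigma_i\}$. By Weyl's inequality, the product of the $j$ largest singular values is at least the product of the $j$ largest eigenvalue moduli. The denominator is therefore at least $e^{ht}$. $\square$

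**Proof of Lemma 2.** We first check that the emission probabilities sum to at most one. For $t'<t$,
$$\|A^t\zeta-A^{t'}\zeta\|\ge(\rho^t-\rho^{t'})|v^*\zeta|\ge\rho^{t-1}(\rho-1).$$
This exceeds $2T^2$ once $t\ge t_1$, for some $t_1=O(\log T)$. A state within distance $T^2$ of some $A^t\zeta$ with $t\ge t_1$ is therefore within that distance of no other $A^{t'}\zeta$. For any other state, the probabilities sum to at most $t_1e^{ht_1}/N$, which is at most one when $C_0$ is large.

By construction, $f_\theta$ decodes $q_\theta$. By the choice of $\tau$, any two decoders differ by at most $L-1$ at every observation, which gives (1). Also $\log|\mathcal F|\le CT+T\log\lceil N\rceil\le CT^{3/2}\le T^2$.

Finally, the total variation distance at $x$ is at most $T/N+\sum_{t<\tau}\eta_t\mathbf 1\{\|x-A^t\zeta\|\le T^2\}$. Apply Lemma 1 to the unrounded point with radius $T^2+1$. Each summand then has mean at most $(2T^2+2)^d/N$, and the claim follows. $\square$

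**Proof of Theorem 1.** Taking $C\ge C_0+1$ ensures $N\ge nT^{C_0}$. Run the learner with the null sensor and call its output $\pi$. Its queries and its output are independent of $\theta$. Couple the answers under $q_\theta$ and $q_0$ one query at a time. By Lemma 2, the two runs differ with probability at most $nT^{2d+2}/N\le T^{-4}$.

It therefore suffices to show that every fixed policy $\pi$ has cost at least $T$ under $q_\theta$, except with probability $C/T$ over $\theta$. Let $E$ be the event that $\|x_t\|\le T^2$ for all $t\le\tau$. Write $\mathbb P_0$ and $\mathbb P_\theta$ for the laws of a run of $\pi$ under the two sensors.

*Case 1: $\mathbb P_0(E^c)>1/T$.* The same coupling gives $\mathbb E_\theta\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le(T+1)T^{-4}$. By Markov's inequality, $\mathbb P_\theta(E^c)\ge1/(2T)$ except with probability $1/T$ over $\theta$. The event $\|x_0\|>T^2$ has probability at most $e^{-cT^4}$. Hence $J_T(\pi)\ge cT^{-1}\cdot T^4\cdot T^{-1}\ge T$.

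*Case 2: $\mathbb P_0(E^c)\le1/T$.* Under $\mathbb P_0$, the first $\tau$ tags are independent of the noise and have the same law as $\mathbf s=(s_0,\dots,s_{\tau-1})$. Except with probability $2/T+T^2/N$, the secret tags are distinct and $\mathbb P_0(E\mid\text{tags}=\mathbf s)\ge1/2$. Fix such a secret.

Let $\widetilde{\mathbb P}$ be the law of the process $z_{t+1}=Az_t+Bu_t+w_t$ started at $z_0\sim\mathcal N(-\zeta,\Sigma_0)$, in which $\pi$ is shown the observations $(z_t,s_t)$. It differs from $\mathbb P_0(\cdot\mid\text{tags}=\mathbf s)$ only in its initial mean. The likelihood ratio has second moment $\exp(\zeta^\top\Sigma_0^{-1}\zeta)\le C$. By the Cauchy–Schwarz inequality,
$$\widetilde{\mathbb P}\big(\|z_t\|\le T^2\text{ for all }t\le\tau\big)\ge c.$$

In the actual system, the shifted state $z_t=x_t-A^t\zeta$ has this initial law and obeys the same recursion. Whenever $\|z_t\|\le T^2$, the sensor emits $(z_t,s_t)$ with probability $\eta_t$. Multiplying conditional probabilities gives
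$$\mathbb P_\theta\big(\|x_\tau-A^\tau\zeta\|\le T^2\big)\ge c\prod_{t<\tau}\eta_t\ge c\exp\Big(-\frac{\nu^2}{2h}-\nu\Big),$$
where $\nu=\log N$ and we used $\sum_{t\ge0}(\nu-ht)_+\le\nu+\nu^2/(2h)$.

On this event, (3) gives $\|x_\tau\|\ge\rho^\tau/2\ge T^{-C}e^H$. Since $2H=\Lambda^2/(2h)$ and $\Lambda=\nu+\log T$,
$$\log J_T(\pi)\ge\frac{\Lambda^2-\nu^2}{2h}-\nu-C\log T\ge\frac{\nu\log T}h-\nu-C\log T\ge\log T.$$
The last step uses $\nu\ge\log T$. The conclusion holds on average over $\theta$, and hence for some $\theta$. $\square$

The next proof uses a standard consequence of Bernstein's inequality and a union bound. Let $\mathcal L$ be a finite set of losses with $|l|\le a$ and $\mathbb El^2\le a\,\mathbb El$ for all $l\in\mathcal L$. Given $n$ independent samples, with probability at least $1-1/T$, every empirical mean is within $\frac12\mathbb El+Ca\log(T|\mathcal L|)/n$ of $\mathbb El$. The empirical minimizer $\hat l$ then satisfies
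$$\mathbb E\hat l\le3\min_{l\in\mathcal L}\mathbb El+Ca\log(T|\mathcal L|)/n.\tag{8}$$
This applies to zero-one losses with $a=1$. It also applies, with $a=16r^2$, to the excess square loss over the regression function when predictions and labels have norm at most $r$.

**Proof of Lemma 3.** In the first regression, $f_\star$ has loss $\mathbb P(\|\xi\|>T)\le e^{-cT^2}$. By (8) and the triangle inequality,
$$\mathbb P(\|\hat f(y)-x\|>2T)\le4e^{-cT^2}+C\log(T|\mathcal F|)/n.$$
Each $D\in\mathcal D$ is symmetric and convex, and $\mathbb P(\xi\in D)\ge1/2$. At any $x\in D$, the density of the sampled state is therefore at least
$$\frac1{|\mathcal D|}\cdot\frac{\mathbb P(x-\xi\in2D)}{\operatorname{vol}(2D)}\ge\frac c{T\operatorname{vol}(D)}.$$
By the choice of $n$,
$$\int_D\mathbb P(\|\hat f(y)-x\|>2T\mid x)\,dx\le\operatorname{vol}(D)/N.\tag{9}$$
Since $\|\varphi-\hat f\|\le3T$ everywhere, (5) follows.

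In the second regression, $y$ determines $x$ and is independent of $p$ given $x$. Hence $\mathbb E[p\mid y]=M_\star x$, where $M_\star=T^6(T^6I+\operatorname{Cov}\xi)^{-1}$ satisfies $\|M_\star-I\|\le CT^{-6}$. Gaussian tail bounds show that $\mathbb E[\Pi p\mid y]$ is within $e^{-cT^2}$ of $M_\star x$ in root mean square. They also show that some member of the regression class is within $CT^3e^{-T}$ of it. Thus (8) gives $\mathbb E\|\hat g(y)-M_\star x\|^2\le T^C/N$.

On $\{\|x\|\le T^2\}$, the sampling density is at least $cT^{-3d}$, and $\|M_\star x-x\|\le T^{-3}/2$. Markov's inequality now gives (6) with $\hat g$ in place of $\varphi$. If $\hat g$ has error at most $T^{-3}$ and $\hat f$ has error at most $2T$, then $\varphi=\hat g$. Adding (9) for $D=D_0$ completes the proof. $\square$

**Proof of Lemma 4.** We work on $\mathcal W$. Inputs are always at most $C\bar r$ in nominal mode and at most $CS_j$ in safe mode $j$. Call safe mode $j$ *well started* if $|x_t|\le S_j/(2S)$ on entry.

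*Well-started modes.* Up to and including the reading at which such a mode fails, at most $\ell$ earlier readings of the mode are false. By Proposition 1 and induction over the blocks,
$$\max\{|e|,r\}\le(S_j/S)\,b^{2\ell}\le S_j\tag{10}$$
at these readings. In particular, the cap $S_j$ on the gate is inactive. Until failure, all states are at most $CS_j$, so by (2) no alarm is raised.

*Nominal mode.* Suppose that $|x_{t_0}|\le2\bar r$ and that the next $g$ inputs are played in nominal mode. Each of these steps has $|Bu_t+w_t|\le2b\bar r$, so
$$x_{t_0+g}\in D_g.\tag{11}$$
Note that $|x_0|\le2\bar r$. In the absence of a long excursion, every state up to and including the exit from nominal mode therefore lies in $D_m$. There $|x|\le T^C\rho^m\le e^{C\nu}\le S/2$. So no alarm is raised in nominal mode, and safe mode $1$ is well started if it is entered. This proves $X\le CS^2$ on $\mathcal W\setminus\Phi_1$.

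*Alarms.* Let $j<J$, and group the nominal mode with $j=1$. We claim that all states up to and including the exit from mode $j$ satisfy
$$|x|\le CTLS_j\le S_{j+1}/(2S).\tag{12}$$
Consider a reading used in mode $j$. If it passed the alarm test, then $\|x\|\le TLS_j$ by (2). Otherwise mode $j$ was just entered by an alarm, and $|x|\le S_j$ by induction on $j$. The next reading comes within $d$ steps, under inputs of size at most $CS_j$. This proves (12).

Hence every mode $j\ge2$ is well started. Entering it requires an alarm, which by the first two parts implies $\Phi_{j-1}$. So $\Phi_j\subseteq\Phi_{j-1}$.

*Size after failure.* If $j<J$, then $L<G$. On $\Phi_j\setminus\Phi_{j+1}$, bounds (10) and (12) give
$$X\le CS_{j+1}=CS^2(LS^2)^j\le Z^{2j-1}.$$
On $\Phi_J$, unrolling the dynamics gives $X\le CTGS_J$. If $J=1$, then $G\le\min\{L,G\}S^2$, so $X\le Z$. If $J\ge2$, then $L<G\le(LS^2)^J$, so $X\le CTS^2(LS^2)^{2J-1}\le Z^{2J-1}$. $\square$

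**Proof of Lemma 5.** Given the history through $u_{t-1}$, the state $x_t$ has density at most $C$. The same bound holds for $x_0$. By (4) and (5),
$$\mathbb P\big(x_t\in D_g\text{ and }\varphi(y_t)\text{ is false}\mid\text{history}\big)\le T^Ce^{hg}/N.\tag{13}$$

If a long excursion occurs on $\mathcal W$, then one starts just after a time $t_0$ with $|x_{t_0}|\le2\bar r$. During it, every true reading exceeds $\bar r$ and is rejected. Hence at most $k$ of its $m$ readings are true.

Take a union bound over $t_0$ and over the positions of the true readings, and apply (11) and (13) at the other positions. Since $1/N\le e^{hg}/N\le1$ for $g\le m$, the probability is at most
$$(T+1)(m+1)^k\,T^{Cm}N^k\prod_{g=1}^m\frac{e^{hg}}N.$$
We have $\sum_{g=1}^m(\nu-hg)\ge\nu^2/(2h)-\nu$. The factors before the product are at most $e^{C\nu\log T}$. This gives the bound $\delta_0$.

For the safe modes, let $E_t$ be the event that a block of some mode $j$ ends at time $t$, that $|e'|\le S_j$, and that $\varphi(y_t)$ is false. Condition on the history just before $p'$ is drawn and on the process noise of the block. By (7), this fixes $e'$. If $|e'|\le S_j$, then $x_t$ is uniform on $e'+\mathbb B(S_j)\subseteq\mathbb B(2S_j)$. By (5), $E_t$ has conditional probability at most $2^d/N$.

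Blocks do not overlap. The probability that at least $i$ of the events $E_t$ occur is therefore at most $(2^d(T+1)/N)^i\le N^{-i/2}$.

By (10), each failure of a well-started mode requires $\ell$ of these events. Without a long excursion, $\Phi_1$ requires one such failure. For $j\ge2$, the event $\Phi_j$ requires $j-1$ of them. Finally, $N^{-\ell/2}\le\exp(-c\nu^2\sqrt{\log T})$. $\square$

**Proof of Theorem 2.** Condition on the event of Lemma 3. The realized cost is at most $CX^2$. We cover the sample space by four events. The constants $C$ below do not depend on $C_1$.

*Large noise.* All inputs are at most $e^{CT}$, so $\mathbb EX^4\le e^{CT}$. Since $\mathbb P(\mathcal W^c)\le e^{-cT^2}$, the Cauchy–Schwarz inequality gives $\mathbb E[X^2;\mathcal W^c]\le1/N$.

*The event $\Phi_1$.* By Lemmas 4 and 5, and since $4j-2\le6(j-1)$ for $j\ge2$,
$$\mathbb E[X^2;\Phi_1]\le(\delta_0+\delta_1)Z^2+\sum_{j\ge2}(\delta_1Z^6)^{j-1}.$$
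Lemma 1 gives $\log Z\le H+C\nu\sqrt{\log T}$. Since $H\le\nu^2/(4h)$, we have $\log Z\le C\nu^2$, and hence $\delta_1Z^6\le1/N$. Next, $\nu^2-\Lambda^2\ge\nu(\nu-\Lambda)\ge C_1\nu\log T$. Therefore
$$\log(\delta_0Z^2)\le\frac{\Lambda^2-\nu^2}{2h}+C\nu\log T\le-\nu$$
when $C_1$ is large. The total contribution is at most $4/N$.

*At least $k$ false readings in nominal mode, on $\mathcal W\setminus\Phi_1$.* By Proposition 1, the first $k$ false readings occur at states in $\mathbb B(\bar r)\subseteq D_0$. By (13) and a union bound over their times, this has probability at most $(T^C/N)^k\le N^{-k/2}$. By Lemma 4, $X^2\le CN^{4\sqrt{\log T}}$. Since $k\ge\log T$, the contribution is at most $1/N$.

*Fewer than $k$ false readings in nominal mode, on $\mathcal W$.* By Proposition 1, there are fewer than $k$ rejections and $|x_t|\le\bar r$ throughout. The controller stays in nominal mode and $X\le T^C$.

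Suppose that some reading has error above $T^{-3}$. At the first such time, no earlier reading is false, so $\|x_t\|\le T^2$. By (6) and the bound on the density of $x_t$, this has probability at most $T^C/N$. It contributes at most $T^C/N$ to the cost.

Otherwise, all readings are accepted and have error at most $T^{-3}$. Let $x_t^\star$ be the trajectory of $\pi_\infty$ under the same noise. Stability of $A+BK$ gives $\|x_t-x_t^\star\|\le CT^{-3}$ and $\|x_t^\star\|\le CT$. The two realized costs then differ by at most $CT^{-2}$.

Adding the contributions gives $J_T(\hat\pi)\le J_T(\pi_\infty)+CT^{-2}+T^C/N$, which proves the theorem for large $C_1$. $\square$

**Proof of Theorem 3.** Let $\varepsilon=e^{-T^2}/\log|\mathcal F|$, $\Omega=[B\ AB\ \cdots\ A^dB]$, and $\Gamma=\Omega^\top Q\Omega$.

*Identification.* Let $a$ be a standard basis vector or a sum of two, and let $s=T^2/\varepsilon$. Play $(u_d,\dots,u_0)=sa$ and then $u_{d+1}=0$. The cost at time $d+1$ is $(s\Omega a+\xi)^\top Q(s\Omega a+\xi)$, where $\xi$ is Gaussian with a fixed covariance. When $\|\xi\|\le T$, dividing by $s^2$ gives $a^\top\Gamma a$ to within $\varepsilon$. A constant number of trajectories thus estimates $\Gamma$ to within $C\varepsilon$, except with probability $e^{-cT^2}$.

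Among the columns of $[B\ \cdots\ A^{d-1}B]$, choose the $d$ columns whose estimated Gram matrix has the largest determinant. Let $W$ be the matrix they form. By controllability, $W$ is invertible for large $T$. There are finitely many choices of $W$, so constants can be taken uniform over them.

The matrices $W^\top QW$, $W^\top QAW$ and $W^\top QB$ are submatrices of $\Gamma$. They determine the system in the basis $W$, because its state cost matrix is $W^\top QW$ and
$$W^{-1}AW=(W^\top QW)^{-1}W^\top QAW,\qquad W^{-1}B=(W^\top QW)^{-1}W^\top QB.$$
Substituting the estimate of $\Gamma$ gives $(\hat A,\hat B,\hat Q)$ with error at most $C\varepsilon$.

*Change of basis.* Let $\mathcal M$ be an $\varepsilon$-grid of matrices with entries in $[-T,T]$, and let $\mathcal F'=\{Mf:M\in\mathcal M,f\in\mathcal F\}$. Then $\log|\mathcal F'|\le CT^2\log|\mathcal F|$. Some $M\in\mathcal M$ is within $C\varepsilon$ of $W^{-1}$. In the coordinates $x'=Mx$, the true decoder $Mf_\star$ belongs to $\mathcal F'$, and the true matrices $(A',B',Q')$ are within $C\varepsilon$ of the estimates.

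The learner now runs the procedure of Theorem 2 with $(\hat A,\hat B,\hat Q)$ and $\mathcal F'$. It keeps the function $\mu$ of the original class. In the new coordinates, (2) holds up to constant factors, which is all that Lemma 4 needs. The number of trajectories is at most $CT^4N\log|\mathcal F|$.

*A surrogate system.* Consider the system with matrices exactly $(\hat A,\hat B,\hat Q)$, and with the same noise and sensor as the true system in the coordinates $x'$. The proof of Theorem 2 applies to it with the original $h$ and $\rho$ and with uniform constants, for two reasons.

First, that proof relates $A$ to $h$ and $\rho$ only through the first part of Lemma 1. This part holds for $A'$, which is similar to $A$ through a well-conditioned matrix. It then holds for $\hat A$, since $\|\hat A^t-A'^t\|\le e^{CT}\varepsilon\le1$ for $t\le T$. Second, $K$, $P$ and $\mathcal C^\dagger$ are smooth functions of the system near a controllable pair with positive definite costs, by the implicit function theorem.

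*Comparison.* All inputs after the identification phase are at most $e^{CT}$. In both systems, the states therefore have fourth moments at most $e^{CT}$. The two transition kernels are Gaussian with the same nonsingular covariance, and their means differ by at most $C\varepsilon(\|x\|+\|u\|)$. The relative entropy between the trajectory laws is thus at most $e^{CT}\varepsilon^2$.

Over all training trajectories, the relative entropy is at most $e^{-T^2}$. The procedure of Theorem 2 does not look at costs. By Pinsker's inequality, it returns a policy that is good for the surrogate with probability at least $1-2/T-e^{-cT^2}$.

For that policy, Pinsker's inequality, the Cauchy–Schwarz inequality and the moment bound show that its expected costs in the two systems differ by at most $e^{CT}\sqrt\varepsilon$. The optimal gains differ by at most $C\varepsilon$, so the two benchmark costs differ by at most $e^{CT}\varepsilon$. These errors sum to less than $1/(2T)$, which completes the proof. $\square$
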